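\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bU}{\mathbf U}
\newcommand{\bA}{\mathbf A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Limiting Spectral Radii of Truncated Unitary Matrices with Prescribed Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Take an $n$ by $n$ unitary matrix with prescribed eigenvalues and Haar distributed eigenvectors, and delete its last $k$ rows and columns, where $c\log n\le k\le(1-c)n$. The limiting distribution of the spectral radius is known when the whole matrix is Haar distributed, a case that is exactly solvable. We assume only that the eigenvalues are equidistributed on the scale $k/n$, in the sense of their Stieltjes transform. We prove that the outermost eigenvalues of the truncation are close in total variation to a Poisson process with an explicit intensity. This determines the asymptotic law of the spectral radius, and it has three consequences. (1) Under a quantitative form of equidistribution the limit is Gumbel, on the same scale as in the Haar case. (2) For equally spaced eigenvalues the limit is shifted from the Haar limit by an explicit nonzero constant when $k/\log n$ has a finite limit, and is not shifted when $k/\log n\to\infty$. (3) For independent uniform eigenvalues, with $k/\log n\to\infty$ and $k=n^{\alpha+o(1)}$, $\alpha<1$, the excess of the spectral radius over $\sqrt{1-k/n}$ is asymptotically $\sqrt3$ times its Haar value if $\alpha\le1/2$, and an explicit smaller multiple if $\alpha>1/2$.
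\end{abstract}

\section{Introduction}\label{intro}

Random matrices entered statistics through sample covariances and physics through nuclear spectra, and in both subjects the extreme eigenvalues carry much of the information. For a non-Hermitian matrix the basic extreme statistic is the spectral radius. Rider~\cite{Rider} showed that it is asymptotically Gumbel for the complex Ginibre ensemble, which is exactly solvable. Cipolloni, Erd\H os and Xu~\cite{CEX} removed the need for exact solvability by extending this law to complex matrices with independent and identically distributed entries.

This paper takes a step of the same kind for truncated unitary matrices. Let $\bU$ be an $n\times n$ unitary matrix, let $\mathbf H$ be an independent Haar unitary matrix, and write
\[
\mathbf H^*\bU\mathbf H=\begin{pmatrix}\bA&*\\ *&*\end{pmatrix},
\]
where $\bA$ is $p\times p$ and $p=n-k$. The matrix $\bA$ describes one period of the quantum evolution $\bU$ with $k$ randomly oriented absorbing channels. Its spectral radius gives the slowest decay rate of this open system; see Fyodorov and Sommers~\cite{FS} for background.

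When $\bU$ is itself Haar distributed, \.Zyczkowski and Sommers~\cite{ZS} found that the eigenvalues of $\bA$ have density proportional to
\begin{equation}\label{ZSdensity}
\prod_{i<j}|z_i-z_j|^2\prod_{j=1}^p(1-|z_j|^2)^{k-1},\qquad |z_j|<1 .
\end{equation}
Their squared moduli then have the law of a set of independent Beta variables. From this, Jiang and Qi~\cite{JQ} obtained a Gumbel limit for the spectral radius when $k/n$ stays away from $0$ and $1$. Gui and Qi~\cite{GQ} treated the other regimes except for $k$ between the orders $\log n$ and $(\log n)^3$, and Miao and Qi~\cite{MQ} settled that window. Recently Ma and Meng~\cite{MM} unified the normalizations and found the law of the rightmost eigenvalue. All of these results rest on \eqref{ZSdensity}. For random compressions of a fixed matrix, Shah~\cite{Shah} proved bounds on the area of the pseudospectrum, but we know of no limit law for the spectral radius of $\bA$ when $\bU$ is fixed and $k\to\infty$.

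The window of Miao and Qi raises a question that \eqref{ZSdensity} cannot answer. When $k$ is of order $\log n$, the outermost eigenvalue of $\bA$ lies at distance of order $k/n$ from the unit circle, so it is governed by only about $\log n$ eigenvalues of $\bU$. How much of the limit law is due to the random opening, and how much to the level statistics of the closed system?

We answer this for $c\log n\le k\le(1-c)n$ and for every $\bU$ whose spectrum is equidistributed on the scale $k/n$, in the sense of \eqref{cU} below. Within this class, the distance from the spectrum of $\bA$ to the circle is universal to first order. The finer behavior is given by a Poisson process whose intensity is an explicit functional of the characteristic polynomial of $\bU$. This functional shows that the spectral radius can distinguish equally spaced, Haar and independent eigenvalues.

Section~\ref{main} contains the statements, and section~\ref{proofs} contains the auxiliary lemmas and the proofs.

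\section{Main Results}\label{main}

Let $k=k_n$, $p=n-k$ and $\kappa=k/n$. Denote the spectral radius of $\bA$ by $R_n$, and put
\[
\lambda(z)=\frac{1-|z|^2}{\kappa},\qquad \Gamma_n=\frac{1-R_n^2}{\kappa}.
\]
Thus $\Gamma_n$ is the spectral gap in units of the fraction of deleted rows. Define
\[
J_0(\lambda)=-k\log\lambda-p\log\frac{1-\kappa\lambda}{1-\kappa},\qquad\text{so that}\quad
J_0'(\lambda)=-\frac{k(1-\lambda)}{\lambda(1-\kappa\lambda)} .
\]
Let $\lambda_n$ be the unique solution in $(0,1)$ of
\begin{equation}\label{lambdan}
J_0(\lambda)+2\log(1-\lambda)=\log\frac{n(1-\kappa)^{3/2}}{\sqrt{2\pi}\,k^{3/2}},
\end{equation}
and set
\[
A_n=(1-\kappa\lambda_n)^{1/2},\qquad B_n=\frac{A_n\lambda_n}{2n(1-\lambda_n)},\qquad \Lambda(x)=\exp(-e^{-x}).
\]
Theorem~\ref{known} collects the results of \cite{JQ,GQ,MQ} for comparison. It is not used in our proofs. Theorems~\ref{poisson}, \ref{gumbel} and \ref{iid} are new.

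\begin{theorem}\label{known}
Let $\bU$ be Haar distributed and $p\to\infty$. After an affine normalization, $R_n$ converges weakly to $\Lambda$ if $k\to\infty$, and to a reversed Weibull law if $k$ is fixed. If $k\to\infty$ and $k(\log n)^3/n\to0$, then $(R_n-A_n)/B_n$ converges weakly to $\Lambda$.
\end{theorem}

\noindent{\bf Remark 1.} Miao and Qi use $k(\lambda-1-\log\lambda)$ in place of $J_0$ and omit factors that tend to one. This makes no difference in their range. Their equation (2.8) is printed with $2\pi$ where \eqref{lambdan} has $\sqrt{2\pi}$. The latter is the constant used in the proof of their Lemma 3.7, and it agrees with \cite[Remark 1.3]{MM}.

\medskip

Now let $\bU=\bU_n$ be deterministic, with eigenvalues $u_1,\dots,u_n$, and put
\[
\chi(w)=\prod_{l=1}^n(w-u_l),\qquad G(w)=\sum_{l=1}^n\frac1{w-u_l},\qquad
\eta_n(b)=\max_{|w|\le1-b\kappa}\frac{|G(w)|}{n}.
\]
We work under the following two conditions:
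\begin{equation}\label{ck}
c_0\log n\le k\le(1-c_0)n\quad\text{for a constant }c_0\in(0,1);
\end{equation}
\begin{equation}\label{cU}
\eta_n(b)\to0\quad\text{for every }b\in(0,1).
\end{equation}
Let $D_n$ be the supremum, over all arcs, of the absolute difference between the number of $u_l$ in the arc and $n/(2\pi)$ times its length. Integration by parts gives
\begin{equation}\label{discrepancy}
\eta_n(b)\le 2\pi D_n/(bk),
\end{equation}
so \eqref{cU} holds if $D_n=o(k)$. The condition $D_n=O(k)$ would not suffice for our results, because an eigenvalue of multiplicity $k+1$ forces $R_n=1$.

To define the intensity, fix a small $\delta>0$ and let
$\cA=\{z:\delta\le\lambda(z)\le1+c_0/2\}$. For $z\in\cA$ consider the equations
\begin{equation}\label{saddle}
(\omega-z)G(\omega)=k,\qquad n(\zeta-z)=\sigma\,\overline{G(\zeta)},\quad\text{where }\sigma=1-|z|^2+|\zeta-z|^2 .
\end{equation}
Let $\omega=\omega(z)$ be the solution nearest to $z/(1-\kappa)$, and let $\zeta=\zeta(z)$ be the solution nearest to $z$. Lemma~\ref{geometry} shows that they are well defined for large $n$. Define $q(z)$ and $J(z)$ by
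\begin{equation}\label{qJ}
q=\frac1k\sum_{l=1}^n\frac{|\omega-z|^2}{|\omega-u_l|^2},\qquad
e^{-J}=\frac{\kappa^k(1-\kappa)^p\,\sigma^n}{(1-|z|^2)^p\,|\omega-z|^{2k}}\,\frac{|\chi(\omega)|^2}{|\chi(\zeta)|^2},
\end{equation}
and let
\[
\varrho(z)=\sqrt{\frac{k}{2\pi^3(1-\kappa)}}\;\frac{e^{-J(z)}}{|\omega-z|^2\,(1-q(z))}\quad\text{if }q(z)<1,
\]
with $\varrho(z)=\infty$ otherwise. Finally, for real $t$ set
\[
\Omega_n(t)=\{z\in\cA:\lambda(z)<t\},\qquad M_n(t)=\int_{\Omega_n(t)}\varrho(z)\,d^2z .
\]

\begin{theorem}\label{poisson}
Assume \eqref{ck} and \eqref{cU}, and let $\delta>0$ be small enough in terms of $c_0$. If $M_n(t_n)$ is bounded, then the total variation distance between the point process of eigenvalues of $\bA$ in $\{\lambda(z)<t_n\}$ and the Poisson process on $\Omega_n(t_n)$ with intensity $\varrho$ tends to zero. Moreover,
\begin{equation}\label{uniform}
\sup_{t\in\mathbb R}\big|\PP(\Gamma_n\ge t)-e^{-M_n(t)}\big|\to0 .
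\end{equation}
\end{theorem}

The next theorem shows which features of Theorem~\ref{known} survive.

\begin{theorem}\label{gumbel}
Assume \eqref{ck} and \eqref{cU}.

\noindent{\rm(i)} $\Gamma_n/\lambda_n\to1$ in probability.

\noindent{\rm(ii)} Suppose that $\eta_n(b)=o(\sqrt{(\log n)/k})$ for every $b$, and define $t_n$ by $M_n(t_n)=1$. Then $1-t_n\sim1-\lambda_n$, and $(R_n-\sqrt{1-\kappa t_n})/B_n$ converges weakly to $\Lambda$.

\noindent{\rm(iii)} Suppose that $\eta_n(b)=o(k^{-1/2})$ for every $b$. Then $(R_n-A_n)/B_n-h_n$ converges weakly to $\Lambda$, where
\[
h_n=\log\left(\lambda_n(2-\lambda_n)\int_0^{2\pi}\left|\frac{\chi\big((1-\kappa)e^{\ii\theta}/A_n\big)}{\chi(A_ne^{\ii\theta})}\right|^2\frac{d\theta}{2\pi}\right).
\]
If $\eta_n(b)=o((k\log n)^{-1/2})$ for every $b$, then $h_n=\log(\lambda_n(2-\lambda_n))+o(1)$.
\end{theorem}

\noindent{\bf Remark 2.} When $k=O(\log n)$, the hypothesis of (ii) is just \eqref{cU}. We give two examples.

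Let $\bU$ be the cyclic shift. Then $\chi(w)=w^n-1$ and $\eta_n(b)=O(e^{-bk})$. If $k/\log n\to c\in(0,\infty)$, then $\lambda_n$ tends to the root $\lambda_*\in(0,1)$ of $\lambda-1-\log\lambda=1/c$, and
\[
\PP(R_n\le A_n+B_nx)\to\exp\big(-\lambda_*(2-\lambda_*)e^{-x}\big).
\]
If $k/\log n\to\infty$, then $\lambda_n\to1$ and the limit is $\Lambda(x)$. So within \eqref{ck} the shift is present exactly at the order $\log n$.

Next let the $u_l$ follow the circular $\beta$ ensemble, for any fixed $\beta>0$. Then $D_n/\log n$ is tight, by Chhaibi, Madaule and Najnudel~\cite{CMN}. Assume \eqref{ck} and condition on the spectrum. By \eqref{discrepancy}, part (ii) applies if $k/\log n\to\infty$. If $k/(\log n)^3\to\infty$, part (iii) shows that $(R_n-A_n)/B_n$ converges weakly to $\Lambda$ for every $\beta$.

\medskip

Suppose now that
\begin{equation}\label{calpha}
\frac{k}{\log n}\to\infty\quad\text{and}\quad\frac{\log k}{\log n}\to\alpha\in[0,1).
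\end{equation}
In the Haar case, and in the setting of Theorem~\ref{gumbel}(ii), $\sqrt{k/\log n}\,(1-\Gamma_n)$ then tends to $\sqrt{2-\alpha}$ in probability. Independent eigenvalues satisfy $\eta_n(b)=O(\sqrt{(\log n)/k})$, yet they give a different limit. Hence $o$ cannot be replaced by $O$ in (ii).

\begin{theorem}\label{iid}
Let $u_1,\dots,u_n$ be independent and uniform on the unit circle. Under \eqref{calpha},
\[
\sqrt{\frac{k}{\log n}}\,(1-\Gamma_n)\to\gamma(\alpha):=
\begin{cases}\sqrt{3(2-\alpha)},&0\le\alpha\le1/2,\\[2pt]
2\sqrt{1-\alpha}+\sqrt\alpha,&1/2\le\alpha<1,\end{cases}
\]
in probability.
\end{theorem}

The change at $k=\sqrt n$ is a freezing transition of the type found by Derrida~\cite{Derrida}. Above it, the main contribution to $M_n$ comes from the directions in which the spectrum of $\bU$ is densest.

\medskip

\noindent{\bf Remark 3.} Neither a determinantal structure nor independence of the moduli is available for fixed $\bU$. We count invariant subspaces of $\bA$ instead. This expresses each correlation function through the density of a small corner of $\mathbf H^*\bU\mathbf H$ and a moment of characteristic polynomials (Lemma~\ref{kacrice}). Reductions of this type go back to Edelman, Kostlan and Shub~\cite{EKS}, and were developed for other ensembles by Fyodorov and Khoruzhenko~\cite{FK} and Maltsev and Osman~\cite{MO}. The duality \eqref{duality} is a relative of the color-flavor transformation of Zirnbauer~\cite{Zirn}. The first equation in \eqref{saddle} is the subordination equation of free compression (see Nica and Speicher~\cite[Lecture 14]{NS} for free compression). The main work is to evaluate both factors with relative error $o(1)$, uniformly in the positions of the points and down to the scale at which the saddle point degenerates (Lemmas~\ref{moments} and \ref{corner}). We do not treat $k=o(\log n)$, $p=o(n)$, or spectra with a nonuniform limit.

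\section{Proofs}\label{proofs}

Conditions \eqref{ck} and \eqref{cU} are in force, $n$ is large, and $m\ge1$ is a fixed integer. The positive constants $c$ and $C$ depend only on $c_0$, $\delta$ and $m$, and $x\asymp y$ means $cy\le x\le Cy$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $B_V$ for the compression of an operator $B$ to a subspace $V$. We may take $\bU$ diagonal and $\bA=\bU_V$, where $V$ is uniform in the Grassmannian $\mathrm{Gr}(p,n)$. We abbreviate
\[
a=1-|z|^2,\qquad s=\omega-z,\qquad z^\circ=(1-\kappa)/\bar z .
\]
A subscript or a prime indicates evaluation at $z_i$ or $z'$, as in $\omega_i$ and $s'$.

For $z\in\cA$ we have $|z|\ge c$, and both $1-|z|$ and $|z|/(1-\kappa)-1$ are of order $\kappa$. Fix $b\le1/8$ so small that, with $r=1-b\kappa$, the discs of radius $2b\kappa$ about $z$ and $z/(1-\kappa)$ lie in $\{|w|<r\}$ and $\{|w|>1/r\}$ respectively. Put $\eta=\eta_n(b)$.

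Since $|u_l|=1$, for $|w|>1$ we have
\begin{equation}\label{reflect}
G(w)=\frac nw(1+g(w)),\quad g(w):=-\frac{\overline{G(1/\bar w)}}{nw},\qquad|\chi(w)|=|w|^n|\chi(1/\bar w)|,
\end{equation}
and for all $w,w'$ off the unit circle,
\begin{equation}\label{ward}
(w\bar w'-1)\sum_l\frac1{(w-u_l)(\bar w'-\bar u_l)}=wG(w)+\overline{w'G(w')}-n .
\end{equation}
If $f$ is holomorphic on $\{r\le|w|\le1/r\}$, integrating $fG$ over the boundary of this annulus gives
\begin{equation}\label{traces}
\Big|\frac1n\sum_lf(u_l)-\int_0^{2\pi}f(e^{\ii\theta})\frac{d\theta}{2\pi}\Big|\le C\eta\max_\pm\int_0^{2\pi}|f(r^{\pm1}e^{\ii\theta})|\,d\theta .
\end{equation}

We use $\lambda=\lambda(z)$ and $\theta=\arg z$ as coordinates on $\cA$. The first lemma locates the curve $q=1$ and describes $J$ near it.

\begin{lemma}\label{geometry}
The following hold uniformly on $\cA$.

\noindent{\rm(a)} The functions $\omega-z/(1-\kappa)$ and $\zeta-z$ are $O(\eta\kappa)$, and their first derivatives in $z,\bar z$ are $O(\eta)$.

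\noindent{\rm(b)} There is a function $\ell(\theta)=1+O(\eta)$, with derivative $O(\eta/\kappa)$, such that
\[
1-q=(1+O(\eta))\frac{(1-\kappa)\,d}{2-\kappa-\lambda},\qquad d=d(z):=\ell(\theta)-\lambda .
\]
{\rm(c)} $\partial_\lambda J=J_0'+O(\eta k)$ and $\partial_\lambda^2J=J_0''+O(\eta k)$. Also $J=\partial_\lambda J=0$ where $d=0$. Consequently, where $d>0$,
\begin{equation}\label{size}
J\asymp kd^2,\qquad\varrho\asymp\frac{\sqrt k}{\kappa^2d}\,e^{-J}.
\end{equation}
{\rm(d)} $J=J_0(\lambda)-\log|\chi(z^\circ)/\chi(z)|^2+O(\eta^2k)$.
\end{lemma}

\pf (a) By \eqref{reflect}, the equations \eqref{saddle} read
\[
\omega=\frac z{1-\kappa}-\frac{\kappa\,\omega\,g(\omega)}{(1-\kappa)(1+g(\omega))},\qquad\zeta=z+\frac\sigma n\overline{G(\zeta)} .
\]
On the discs of radius $b\kappa$ about $z/(1-\kappa)$ and $z$, the last terms are $O(\eta\kappa)$. By Cauchy's estimate their derivatives are $O(\eta)$. The contraction principle gives a unique solution in each disc, and the implicit function theorem gives the bounds on derivatives.

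(b) Put $q(z,z')=k^{-1}s\bar s'\sum_l(\omega-u_l)^{-1}(\bar\omega'-\bar u_l)^{-1}$. From \eqref{ward} and $G(\omega)=k/s$,
\begin{equation}\label{Dkernel}
(\omega\bar\omega'-1)(1-q(z,z'))=z\bar z'+\frac{1-\kappa}\kappa s\bar s'-1=:\cD(z,z').
\end{equation}
By (a), $\cD(z,z)$ differs from $\kappa(1-\lambda)/(1-\kappa)$ by a function of size $O(\eta\kappa)$ with gradient $O(\eta)$. So on each ray it has a unique zero $\lambda=\ell(\theta)$, this zero has the stated properties, and $\cD(z,z)=(1+O(\eta))\kappa d/(1-\kappa)$. Now divide by $|\omega|^2-1=(1+O(\eta))\kappa(2-\kappa-\lambda)/(1-\kappa)^2$.

(c) The equations \eqref{saddle} say that the expression for $J$ in \eqref{qJ} is stationary in $\omega$ and $\zeta$. Hence
\begin{equation}\label{gradJ}
\partial_zJ=\frac{n\bar\zeta}\sigma-\frac{p\bar z}a-\frac ks
=\frac{k\bar z}a-\frac ks+G(\zeta)\Big(1-\frac{\bar z(\zeta-z)}a\Big).
\end{equation}
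By (a), the last expression differs from $\partial_zJ_0=k\bar z/a-p/z$ by $O(\eta n)$, and the gradient of the difference is $O(\eta n/\kappa)$. This proves the first two estimates.

Suppose $d=0$, that is, $a=(1-\kappa)|s|^2/\kappa$. For $w=1/\bar\omega$ we compute
\[
a+|w-z|^2=\frac{|s|^2}{\kappa|\omega|^2},\qquad
w-z=\frac{|s|^2}{\kappa\bar\omega}\Big(1-\frac{\kappa\omega}s\Big),\qquad
\overline{G(w)}=n\omega\Big(1-\frac{\kappa\omega}s\Big).
\]
So $w$ solves the second equation in \eqref{saddle}. As $w=z+O(\eta\kappa)$, it equals $\zeta$. Substituting in \eqref{qJ} gives $J=0$, and \eqref{gradJ} gives $\partial_zJ=k(\bar\omega-\bar z)/|s|^2-k/s=0$. Since $J_0''\asymp k$, \eqref{size} follows.

(d) On the two discs, the second derivatives in $\omega$ and $\zeta$ of the expression for $J$ are $O(n/\kappa)$. By stationarity, replacing $(\omega,\zeta)$ with $(z/(1-\kappa),z)$ changes it by $O(\eta^2k)$. By \eqref{reflect}, the new value is $J_0-\log|\chi(z^\circ)/\chi(z)|^2$.
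\done

\begin{lemma}\label{llt}
Let $\xi$ be a standard complex Gaussian vector whose dimension depends on $n$. Let $t\mapsto H_t$ be a linear map from a fixed Euclidean space to the Hermitian matrices such that, uniformly in $t$,
\[
\|H_t\|_F=(1+o(1))|t|,\qquad\|H_t\|=o(1)|t| .
\]
Define the random vector $S$ by $\langle t,S\rangle=\xi^*H_t\xi-\Tr H_t$. Then $S$ has a continuous density $f$, which converges uniformly to the standard normal density. If $H$ is Hermitian, $\|H\|_F\le1/2$ and $S'=\xi^*H\xi-\Tr H$, then $f(x)\,\E(e^{|S'|}\mid S=x)\le C$ for almost every $x$.
\end{lemma}

\pf The characteristic function of $S$ is $\prod_he^{-\ii h}(1-\ii h)^{-1}$, where $h$ runs over the eigenvalues of $H_t$. It tends to $e^{-|t|^2/2}$. If $\|H_t\|\le\epsilon|t|$ and $\|H_t\|_F^2\ge2c|t|^2$, concavity of the logarithm bounds its modulus by
\[
\prod_h(1+h^2)^{-1/2}\le(1+\epsilon^2|t|^2)^{-c/\epsilon^2}.
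\]
This is integrable for a small fixed $\epsilon$, so Fourier inversion proves the first claim.

We have $\E e^{\pm S'}\le C$. Under the law reweighted by $e^{\pm S'}$, the vector $\xi$ is Gaussian with covariance $(I\mp H)^{-1}$, whose spectrum lies in $[2/3,2]$. The same bound on the characteristic function therefore applies, and $S$ has a bounded density under the reweighted law. This is the second claim.
\done

Let $X$ be a uniformly distributed $n\times m$ matrix with $X^*X=I$, and put $T=X^*\bU X$. For a Gaussian matrix $X$, the pair $(X^*X,X^*\bU X)$ has a density by Lemma~\ref{llt}, since $\Tr\bU$ and $\Tr\bU^2$ are $o(n)$. Hence $T$ has a density $f_\bU$. In particular $\|T\|<1$ almost surely, and
\begin{equation}\label{Wdef}
\bU X-XT=W(I-T^*T)^{1/2},\qquad W^*W=I,\quad W^*X=0 .
\end{equation}
Let $B$ be the compression of $\bU$ to the orthogonal complement of the columns of $X$ and $W$. This space has dimension $n-2m$. Given $z_1,\dots,z_m$, define
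\[
\Psi(B)=\E_{V'}\prod_{i=1}^m|\det(z_i-B_{V'})|^2,
\]
where $V'$ is a uniform $(p-m)$-dimensional subspace of it. Write $\Delta=\prod_{i<j}(z_i-z_j)$.

\begin{lemma}\label{kacrice}
Almost surely the eigenvalues of $\bA$ are simple and lie in the open unit disc. Their $m$-point correlation function is
\[
\rho_m(z_1,\dots,z_m)=C_{n,m}|\Delta|^2\int f_\bU(T)\det(I-T^*T)^{m-p}\,\E(\Psi(B)\mid T)\,dN .
\]
Here $T=\diag(z_1,\dots,z_m)+N$, the integral is over strictly upper triangular $N$ with $\|T\|<1$, and
\[
C_{n,m}=\pi^{m(m-1)/2}\prod_{i=1}^m\frac{(n-m-i)!}{(p-i)!\,(k-i)!}.
\]
\end{lemma}

\pf For an $m$-dimensional subspace $E\subset V$, put $V'=V\ominus E$ and $Y=P_{V'}\bU|_E$, where $P_{V'}$ is the orthogonal projection. Then $E$ is $\bA$-invariant exactly when $Y=0$. Let the columns of $X$ be an orthonormal basis of $E$, and call $E$ \emph{good} if $\|T\|<1$. For good $E$ we have $Y=P_{V'}W(I-T^*T)^{1/2}$. As a function of $V'$ this is transverse to zero, and it vanishes exactly when $V'$ is orthogonal to the columns of $W$. So the good invariant pairs $(E,V)$ form a manifold $\mathcal M_m$, fibered over the good $E$ with fiber $\mathrm{Gr}(p-m,n-2m)$. Its real dimension is $2pk$, the same as that of $\mathrm{Gr}(p,n)$.

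We claim that almost surely all invariant subspaces of dimension at most $m$ are good. Taking $w=w'=(1-\kappa/4)u_l$ in \eqref{ward} shows that each eigenvalue of $\bU$ has multiplicity at most $k/3$. Let $0\le j<m$ and $(E,V)\in\mathcal M_j$, where $\mathcal M_0=\mathrm{Gr}(p,n)$. Suppose that $v\in V'$ and that $E\oplus\C v$ is invariant but not good. Then $\bU v$ lies in the span of $v$, $E$ and the columns of $W$, so $v$ is an eigenvector of the corresponding $B$. The eigenspaces of $B$ have dimension at most $k/3+2j$, while $V'$ has codimension $k-j$. Hence this happens only on a null set of each fiber. The image in $\mathrm{Gr}(p,n)$ of a null subset of $\mathcal M_j$ is null, so the claim follows by induction on $j$. In particular no eigenvalue of $\bA$ has modulus one.

At a zero of $Y$, its derivative with respect to $E$ is $S\mapsto B_{V'}S-ST$. The real Jacobian of this map is $\prod_i|\det(z_i-B_{V'})|^2$, where the $z_i$ are the eigenvalues of $T$. A multiple eigenvalue of $\bA$ thus gives a critical point of the projection $\mathcal M_1\to\mathrm{Gr}(p,n)$. By Sard's theorem the eigenvalues are almost surely simple.

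Sets of $m$ eigenvalues now correspond bijectively to the zeros of $Y$ on the Grassmannian of $m$-planes in $V$. This Grassmannian has volume $\pi^{m(p-m)}\prod_{i=1}^m(i-1)!/(p-i)!$. Given $E$, the matrix of $P_{V'}W$ is a $(p-m)\times m$ block of a Haar unitary matrix of order $n-m$. Exposing its columns one at a time shows that the density of $Y$ at zero is
\[
\pi^{-m(p-m)}\det(I-T^*T)^{m-p}\prod_{i=1}^m\frac{(n-m-i)!}{(k-i)!}.
\]
Given $Y=0$, the subspace $V'$ is uniform in the fiber. The Kac--Rice formula, which here is the area formula for $\mathcal M_m\to\mathrm{Gr}(p,n)$, shows that the expected sum of a symmetric function $\varphi\ge0$ over sets of $m$ eigenvalues equals
\[
\prod_{i=1}^m\frac{(i-1)!\,(n-m-i)!}{(p-i)!\,(k-i)!}\;\E\big[\varphi(z_1,\dots,z_m)\det(I-T^*T)^{m-p}\Psi(B)\big].
\]
Multiply by $m!$ to count ordered tuples. For integrands invariant under unitary conjugation, the Schur decomposition (see \cite[Section 6.3]{HKPV}) replaces $dT$ by
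$\pi^{m(m-1)/2}(\prod_{i=1}^mi!)^{-1}|\Delta|^2\,dN\prod_id^2z_i$. This gives the formula.
\done

\begin{lemma}\label{moments}
Let $z_1,\dots,z_m\in\cA$, and suppose that $\mu=\min_i(1-q(z_i))$ satisfies $\sqrt k\,\mu\ge L_n$, where $L_n\to\infty$. Put $q_{ij}=q(z_i,z_j)$. Then, uniformly in these points and in $B$,
\[
\Psi(B)=(1+o(1))\prod_{i=1}^m\left|\frac{\kappa^{k-m}(1-\kappa)^{p-m}\det(\omega_i-B)}{s_i^{k-m}}\right|^2\prod_{i,j=1}^m\frac{1-\kappa}{1-q_{ij}} .
\]
\end{lemma}

\pf {\it Step 1: an integral over $U(2m)$.} Put $n'=n-2m$, $k'=k-m$ and $p'=p-m$. For $n'\times n'$ matrices $F_1,\dots,F_{2m}$, let $F=\bigoplus_iF_i$ and
\[
\mathcal I(F)=\int_{U(2m)}(\det Q)^{-k'}\det(Q\otimes I+F)\,dQ .
\]
We claim that
\begin{equation}\label{duality}
\E_{V'}\prod_{i=1}^{2m}\det(F_i)_{V'}=\mathcal I(F)/\mathcal I(I).
\end{equation}
Replacing $Q$ by $Q^{-1}$ turns the integrand into $(\det Q)^{-p'}\det(I+(Q\otimes I)F)$. The last determinant is the trace of $(Q\otimes I)F$ acting on the exterior algebra $\bigwedge(\C^{2m}\otimes\C^{n'})$. Hence $\mathcal I(F)=\Tr(\Pi\bigwedge F)$, where $\Pi$ projects onto the subspace on which $U(2m)$ acts by $\det^{p'}$. By skew Howe duality \cite[Section 4.1]{Howe}, the exterior algebra is a sum of tensor products of irreducible representations of $U(2m)$ and $U(n')$, indexed by pairs of conjugate partitions, each pair occurring once. So the range of $\Pi$ is irreducible under $U(n')$. It contains the unit vector $e$ spanning the top exterior power of $\C^{2m}\otimes V'$. Schur's lemma gives $\E ee^*=\Pi/\Tr\Pi$. Since $e^*(\bigwedge F)e=\prod_i\det(F_i)_{V'}$, this proves \eqref{duality}.

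In $\mathcal I(F)$ we may replace $Q$ by $Q\diag(s_1,\dots,s_{2m})$ for any nonzero $s_i$. This is invariance of Haar measure when all $|s_i|=1$, and it extends by analyticity. If every $s_i+F_i$ is invertible, we obtain
\begin{equation}\label{IJ}
\mathcal I(F)=\mathcal J\prod_{i=1}^{2m}s_i^{-k'}\det(s_i+F_i),\qquad
\mathcal J=\int(\det Q)^{-k'}\det(I+L)\,dQ,
\end{equation}
where $L=((Q-I)\otimes I)\bigoplus_iK_i$ and $K_i=s_i(s_i+F_i)^{-1}$. Applying $x\le e^{x-1}$ to the squared singular values gives
\begin{equation}\label{detbound}
|\det(I+L)|^2\le\exp(2\re\Tr L+\|L\|_F^2).
\end{equation}

{\it Step 2: a global bound.} For $i\le m$ take $F_i=z_i-B$, $F_{m+i}=F_i^*$, $s_i=\omega_i-z_i$ and $s_{m+i}=\bar s_i$. Then $K_i=s_i(\omega_i-B)^{-1}$ and $K_{m+i}=K_i^*$. Since $\|B\|\le1$, we have $\|K_i\|\le C$. Extended by zero, $K_i$ differs from $s_i(\omega_i-\bU)^{-1}$ by a matrix of rank at most $2m$ and bounded norm. So \eqref{saddle} and \eqref{traces} give, for $i,j\le m$,
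\begin{equation}\label{Ktraces}
\Tr K_i=k+O(1),\qquad\Tr K_iK_j^*=kq_{ij}+O(1),\qquad\Tr K_iK_j=k(\kappa+o(1)).
\end{equation}
Thus $2\re\Tr L=-k\|Q-I\|_F^2+O(1)$ and $\|L\|_F^2\le k(1-\mu)\|Q-I\|_F^2+O(1)$. By \eqref{detbound},
\begin{equation}\label{global}
|\det(I+L)|\le C\exp\big(-\tfrac12k\mu\|Q-I\|_F^2\big).
\end{equation}
We may therefore insert in $\mathcal J$ a smooth cutoff to a small fixed neighborhood of $I$, at the cost of an error $O(e^{-c\sqrt k})$.

{\it Step 3: expansion.} Write $Q=e^{\ii H}$. Let $x$ denote the two diagonal $m\times m$ blocks of $H$ and $y$ its upper right block, and let $|\cdot|$ be the Frobenius norm. The function
\[
\Phi=-\ii k'\Tr H+\Tr\log(I+L)
\]
is holomorphic and $O(k)$ in a fixed complex neighborhood of $H=0$, because $|\Tr L|+\|L\|_F^2=O(k)$. So all its derivatives are $O(k)$. Conjugation by $\diag(I,-I)$ shows that it is even in $y$. By \eqref{Ktraces}, its Taylor expansion is
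\begin{align*}
\Phi={}&O(|x|)-\frac k2(1-\kappa+o(1))|x|^2-\sum_{i,j}\big(k(1-q_{ij})+O(1)\big)|y_{ij}|^2\\
&+k\,O(|x|^3+|x||y|^2+|y|^4).
\end{align*}
Replace $x$ by $x/\sqrt k$ and $y$ by $y/\sqrt{k\mu}$, and write $\Phi=\Phi_0+\Phi_1$ with
\[
\Phi_0=-\frac{1-\kappa}2|x|^2-\sum_{i,j}\nu_{ij}|y_{ij}|^2,\qquad\nu_{ij}=\frac{1-q_{ij}}\mu .
\]
The Cauchy--Schwarz inequality gives $|q_{ij}|\le1-\mu$, so $\re\nu_{ij}\ge1$. Since $k\mu^2\to\infty$,
\[
|\Phi_1|\le o(1)(1+|x|^2+|y|^4)+C|x|^3/\sqrt k .
\]
For the same reason, Taylor's formula and evenness show that each derivative of $\Phi_1$ in $y,\bar y$ of fixed positive order is $o(1)(1+|x|+|y|)^4$.

If the neighborhood is small enough, then $\re\Phi\le1-c|x|^2+|y|^4$ on it. Also $\re\Phi\le C-c|y|^2$ by \eqref{global}. Use the average of these two bounds when $c|x|^2\ge2|y|^4$, and the second one otherwise. With new constants this gives
\begin{equation}\label{dominate}
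\re\Phi\le C-c(|x|+|y|^2).
\end{equation}

{\it Step 4: integration.} The $\nu_{ij}$ can have large imaginary parts, so the factors $1/\nu_{ij}$ must be extracted before taking absolute values. For a smooth compactly supported $f$ on $\C$, the Cauchy--Pompeiu formula gives
\[
\nu\int e^{-\nu|y|^2}f(y)\,d^2y=\pi f(0)+\int e^{-\nu|y|^2}\frac{\bar\partial f(y)}y\,d^2y .
\]
Apply this in each variable $y_{ij}$, with $f$ the product of $e^{\Phi_1}$, the cutoff and the density of Haar measure. Every resulting term but one contains a derivative of $f$. By \eqref{dominate}, the derivative bounds and the local integrability of $1/|y_{ij}|$, these terms are $o(1)$ after integration in $x$. The remaining term has $y=0$, and dominated convergence applies to it. Undoing the scaling,
\begin{equation}\label{Jasym}
\mathcal J=(c_m+o(1))\,k^{-2m^2}(1-\kappa)^{-m^2}\prod_{i,j}(1-q_{ij})^{-1},
\end{equation}
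where $c_m>0$ depends only on $m$. The cutoff error is negligible because $|1-q_{ij}|\le2$.

For $F=I$ take every $s_i$ equal to $\kappa/(1-\kappa)$. Then $K_i=\kappa I$, so \eqref{Ktraces} holds with $q_{ij}=\kappa$, and hence so does \eqref{Jasym}. The product in \eqref{IJ} is now $(\kappa^{k'}(1-\kappa)^{p'})^{-2m}$. Taking the ratio in \eqref{duality} proves the lemma.
\done

\begin{lemma}\label{corner}
Uniformly in $z_1,\dots,z_m\in\cA$, with $T$ and $N$ as in Lemma~\ref{kacrice},
\begin{multline*}
\int f_\bU(T)\det(I-T^*T)^{m-p}\,\E\Big(\prod_i|\det(\omega_i-B)|^2\Bigm|T\Big)\,dN\\
=(1+o(1))\Big(\frac n\pi\Big)^{m^2}\Big(\frac\pi k\Big)^{m(m-1)/2}\prod_i\frac{\sigma_i^n\,|\chi(\omega_i)|^2}{a_i^{p+1}|\omega_i|^{2m}|\chi(\zeta_i)|^2}\prod_{i,j}\frac{1-\bar z_iz_j}{|\omega_i-z_j|^2}.
\end{multline*}
\end{lemma}

\pf We use the densities and conditional laws given by the coarea formula. The map $X\mapsto(X^*X,X^*\bU X)$ is proper, so they are continuous near each regular value. By Sard's theorem and unitary invariance, only regular values $(I,T)$ need be considered.

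The compression of $\bU$ to the orthogonal complement of the columns of $W$ is block triangular, with diagonal blocks $T$ and $B$. Jacobi's identity for complementary minors gives
\begin{equation}\label{jacobi}
\det(w-B)\prod_j(w-z_j)=\chi(w)\det\big(W^*(w-\bU)^{-1}W\big),\qquad|w|>1 .
\end{equation}
So it suffices to evaluate the integral with $\prod_i|\det(\omega_i-B)|^2$ replaced by
\[
\Theta=\prod_i\big|\det\big(\omega_iW^*(\omega_i-\bU)^{-1}W\big)\big|^2 .
\]

{\it Step 1: a Gaussian change of measure.} Put $\Sigma_0=I-T^*T$ and $\tau=\|N\|_F/\kappa$. The $2\times2$ principal submatrices of $T$ are contractions, so $|N_{ij}|^2\le a_ia_j$. Hence $\tau\le C$ and $\|\Sigma_0\|\le C\kappa$. Fix $\tau_0>0$ so small that $\Sigma_0\ge c\kappa I$ for $\tau\le\tau_0$. Define
\[
Z=\begin{cases}\diag(\zeta_1,\dots,\zeta_m)+N,&\tau\le\tau_0,\\T,&\tau>\tau_0,\end{cases}
\qquad\Sigma=\Sigma_0+(Z-T)^*(Z-T),
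\]
and $\phi(u)=\Sigma^{1/2}(u-Z)^{-1}$. On the circles $|u|=1$ and $|u|=r^{\pm1}$, the finite Neumann series gives $\|(u-Z)^{-1}\|\le C\max_i|u-Z_{ii}|^{-1}$. On these circles, therefore,
\begin{equation}\label{resolvent}
\|(u-Z)^{-1}\|\le C/\kappa,\qquad\int\|(u-Z)^{-1}\|^2\,|du|\le C/\kappa .
\end{equation}

Let $\xi_1,\dots,\xi_n$ be independent standard complex Gaussian row vectors in $\C^m$. Consider the matrix $X$ with rows $n^{-1/2}\xi_l\phi(u_l)$. Then $\bU X-XZ$ has rows $n^{-1/2}\xi_l\Sigma^{1/2}$. On the fiber $\{X^*X=I,\ X^*\bU X=T\}$ we have $(\bU X-XZ)^*(\bU X-XZ)=\Sigma$. The density of $X$ is therefore constant on this fiber, equal to
\[
\Big(\frac n{\pi e}\Big)^{nm}(\det\Sigma)^{-n}\prod_i|\chi(Z_{ii})|^2 .
\]
For the matrix with rows $n^{-1/2}\xi_l$ the corresponding constant is $(n/\pi e)^{nm}$. In particular, both matrices have the same conditional law on the fiber as the uniform isometry. Put
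\[
S_1=\frac1n\sum_l\xi_l^*\xi_l,\qquad S_2=\frac1n\sum_l\xi_l^*\xi_l\,\phi(u_l).
\]
With $P=X^*X$ we have
\[
\Sigma^{1/2}S_2=(X^*\bU X)^*-Z^*P,\qquad
\Sigma^{1/2}S_1\Sigma^{1/2}=P-Z^*PZ-\Sigma^{1/2}S_2Z-(\Sigma^{1/2}S_2Z)^* .
\]
So $(S_1,S_2)$ is a linear function of $(P,X^*\bU X)$, with Jacobian $(\det\Sigma)^{-2m}\prod_{i,j}(1-\bar Z_{ii}Z_{jj})$. Let $f_1$ and $f_{12}$ be the densities of $S_1$ and of $(S_1,S_2)$. For the matrix with rows $n^{-1/2}\xi_l$, the density of $(P,X^*\bU X)$ at $(I,T)$ is $f_1(I)f_\bU(T)$. Comparing the two Gaussian laws gives the exact formula
\begin{equation}\label{fU}
f_\bU(T)=\frac{(\det\Sigma)^{n-2m}\prod_{i,j}(1-\bar Z_{ii}Z_{jj})}{\prod_i|\chi(Z_{ii})|^2}\cdot\mathcal R,\qquad
\mathcal R=\frac{f_{12}\big(I,\Sigma^{-1/2}(T-Z)^*\big)}{f_1(I)} .
\end{equation}

{\it Step 2: the local limit.} The averages of $\phi$ and $\phi\otimes\phi$ over the unit circle vanish. Since $\Sigma=I-Z^*Z+O(\eta\kappa)$, \eqref{resolvent} shows that the average of $\phi^*\phi$ is $\sum_{j\ge0}Z^{*j}\Sigma Z^j=I+O(\eta)$. By \eqref{traces} and \eqref{resolvent}, the three averages over $u_1,\dots,u_n$ differ from these by $O(\eta)$. Also $\|\phi(u_l)\|/\sqrt n\le C/\sqrt k$. Thus Lemma~\ref{llt} applies to the real coordinates of $(\sqrt n(S_1-I),\sqrt{2n}(S_2-\E S_2))$. As $\E S_2=-\Sigma^{1/2}G(Z)/n$, it gives
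\[
\mathcal R=\Big(\frac n\pi\Big)^{m^2}\big(e^{-\|v\|_F^2}+o(1)\big),\qquad
v=\sqrt n\,\Sigma^{-1/2}\Big(\frac{\Sigma\,G(Z)}n-(Z-T)^*\Big).
\]
By \eqref{saddle}, $v=0$ when $N=0$. Let $\tau\le\tau_0$. Then $\Sigma$ differs from its value at $N=0$ by $O(\kappa\tau)$. By Cauchy's formula on $|u|=r$ and \eqref{resolvent}, $G(Z)$ differs from its value at $N=0$ by $O(\eta n\tau)$. Hence
\begin{equation}\label{offset}
\|v\|_F\le C\eta\sqrt k\,\tau\qquad(\tau\le\tau_0).
\end{equation}

Next we include $\Theta$. On the fiber, \eqref{Wdef} shows that $W$ has rows $n^{-1/2}\xi_l\psi_l$, where
\[
\psi_l=\big(\Sigma^{1/2}+\phi(u_l)(Z-T)\big)\Sigma_0^{-1/2}.
\]
If $\tau>\tau_0$, then $\psi_l=I$. Otherwise $\psi_l$ is the sum of a matrix $I+O(\eta)$ that does not depend on $l$ and a term of norm at most $C\eta\sqrt\kappa\,\|\phi(u_l)\|\le C\eta$. On the fiber,
\[
\omega_iW^*(\omega_i-\bU)^{-1}W=\frac1n\sum_l\frac{\omega_i}{\omega_i-u_l}\psi_l^*\xi_l^*\xi_l\psi_l .
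\]
We have $\sum_l|\omega_i-u_l|^{-2}\le Cn/\kappa$. So by \eqref{reflect} and the Cauchy--Schwarz inequality, the unconditional mean of the right side is $I+O(\eta)$. Its entries are quadratic forms in $\xi$ of Frobenius norm $O(k^{-1/2})$. Since $\Theta$ is a fixed polynomial in these entries and their conjugates, $|\Theta-1|\le o(1)\sum e^{|S'|}$ for a bounded number of forms $S'$ as in Lemma~\ref{llt}. That lemma now gives, uniformly in $T$,
\begin{equation}\label{RTheta}
\mathcal R\;\E(\Theta\mid T)=\Big(\frac n\pi\Big)^{m^2}\big(e^{-\|v\|_F^2}+o(1)\big).
\end{equation}

{\it Step 3: integration over $N$.} Let $T_j$ be the leading $j\times j$ block of $T$, and let $N_j$ be the part of column $j$ above the diagonal. Taking Schur complements gives
\[
\det\Sigma_0=\prod_j\big(a_j-N_j^*(I-T_{j-1}T_{j-1}^*)^{-1}N_j\big).
\]
Since $\|I-T_jT_j^*\|\le C\kappa$, the ratio $\det\Sigma_0/\prod_ja_j$ is at most $e^{-c\tau^2}$. For small $\tau$ it equals
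\[
\exp\Big(-\sum_{i<j}\frac{|N_{ij}|^2}{a_ia_j}+O(\tau^3)\Big).
\]
For $\tau\le\tau_0$, the function
\[
(n-2m)\log\frac{\det\Sigma}{\det\Sigma_0}=(n-2m)\log\det\big(I+(Z-T)\Sigma_0^{-1}(Z-T)^*\big)
\]
has second derivatives $O(\eta^2k)$ in $N/\kappa$. It has no linear term, because it is invariant under conjugation of $N$ by diagonal unitary matrices. So it equals $n\sum_i\log(\sigma_i/a_i)+o(1)+O(\eta^2k\tau^2)$. For $\tau>\tau_0$ we use instead $\sigma_i\ge a_i$ and $|\chi(\zeta_i)/\chi(z_i)|=e^{O(\eta^2k)}$. In both cases $1-\bar Z_{ii}Z_{jj}=(1+O(\eta))(1-\bar z_iz_j)$.

Together with \eqref{fU}--\eqref{RTheta}, these estimates show that
\[
f_\bU(T)(\det\Sigma_0)^{m-p}\,\E(\Theta\mid T)=\Big(\frac n\pi\Big)^{m^2}\prod_i\frac{\sigma_i^n}{a_i^{p+m}|\chi(\zeta_i)|^2}\prod_{i,j}(1-\bar z_iz_j)\cdot\mathcal F(N).
\]
Here $0\le\mathcal F\le Ce^{-ck\tau^2}$ everywhere, and $\mathcal F=\exp(-k\sum_{i<j}|N_{ij}|^2/a_ia_j)+o(1)$ when $k\tau^2$ is bounded. By dominated convergence, $\int\mathcal F\,dN\sim\prod_{i<j}(\pi a_ia_j/k)$. Now \eqref{jacobi} gives the lemma.
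\done

\begin{lemma}\label{correlations}
Under the assumptions of Lemma~\ref{moments}, uniformly,
\begin{equation}\label{rhom}
\rho_m(z_1,\dots,z_m)=(1+o(1))\prod_i\varrho(z_i)\prod_{i<j}\mathcal C(z_i,z_j),
\end{equation}
where
\[
\mathcal C(z,z')=\frac{|z-z'|^2}{(1-\kappa)|\cD(z,z')|^2}\cdot\frac{|1-\bar zz'|^2\,|\omega\bar\omega'-1|^2}{|\omega-z'|^2\,|\omega'-z|^2}.
\]
If $d,d'>0$, then $\mathcal C\le C$. If in addition $|z-z'|\ge L\kappa\max(d,d')$ with $L$ large, then $\mathcal C=1+O(\eta+1/L)$.
\end{lemma}

\pf Insert Lemmas~\ref{moments} and \ref{corner} into Lemma~\ref{kacrice}. We have $|s_i/\omega_i|\sim\kappa$,
\[
C_{n,m}\sim\pi^{m(m-1)/2}\binom nk^mn^{-m^2}\big(k(1-\kappa)\big)^{m(m+1)/2},
\]
and $\binom nk\kappa^k(1-\kappa)^p\sim(2\pi k(1-\kappa))^{-1/2}$. Therefore
\[
\rho_m=(1+o(1))\Big(\frac k{2\pi^3}\Big)^{m/2}(1-\kappa)^{-m^2/2}|\Delta|^2\prod_i\frac{e^{-J(z_i)}}{a_i}\prod_{i,j}\frac{1-\bar z_iz_j}{|\omega_i-z_j|^2(1-q_{ij})}.
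\]
Separating the terms with $i=j$ and using \eqref{Dkernel} gives \eqref{rhom}.

Each of the four moduli in the second factor of $\mathcal C$ is of order $\kappa+|z-z'|$. The points $z,z'$ can be joined in $\cA$ by a path of length at most $C|z-z'|$, so Lemma~\ref{geometry}(a) gives
\begin{equation}\label{Dexp}
\cD(z,z')=\cD(z',z')+(z-z')\Big(\frac{\bar z'}{1-\kappa}+O(\eta)\Big),\qquad\cD(z',z')\asymp\kappa d' .
\end{equation}
Also $|q(z,z')|\le\sqrt{q(z')}$, so \eqref{Dkernel} gives $|\cD(z,z')|\ge c\kappa d'$. Hence $|z-z'|\le C|\cD(z,z')|$, and $\mathcal C\le C$.

Finally assume the separation, and write $\approx$ for equality up to a factor $1+O(\eta+1/L)$. Both $|z|^2-(1-\kappa)$ and $\omega-1/\bar z$ are $O(\kappa d+\kappa\eta)$, and the same holds at $z'$. These errors are $O(\eta+1/L)(\kappa+|z-z'|)$. If $\omega,\omega'$ are replaced by $1/\bar z,1/\bar z'$, the second factor of $\mathcal C$ becomes exactly one. So that factor is $\approx1$. By \eqref{Dexp}, the first factor is $\approx(1-\kappa)/|z'|^2\approx1$.
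\done

\begin{lemma}\label{outer}
If $\delta$ is small enough in terms of $c_0$, then $\PP(\Gamma_n<\delta)\to0$.
\end{lemma}

\pf In this proof $\delta\le1/8$, and the constants depend only on $c_0$. By \eqref{ck}, fixed powers of $n$ can be absorbed into $e^{Ck}$. Let $v$ be a uniform unit vector and $z=v^*\bU v$. By Lemma~\ref{kacrice} with $m=1$,
\begin{equation}\label{first}
\PP(\Gamma_n<\delta)\le(e/\kappa)^k\,\E\big[a^{1-p}\Psi(B);\ a<\delta\kappa\big].
\end{equation}
Let $a<\delta\kappa$, so that $|z^\circ|\le1-3\kappa/4$. Apply \eqref{IJ} with $s_1=\bar s_2=\kappa z/(1-\kappa)$. By \eqref{reflect} and \eqref{ward}, $|\Tr K_1|+\|K_1\|_F^2\le Ck$, so $|\mathcal J|\le e^{Ck}$ by \eqref{detbound}. Using the value of $\mathcal I(I)$ found in Lemma~\ref{moments}, and then \eqref{jacobi} and \eqref{reflect}, we get
\[
\Psi(B)\le e^{Ck}|\chi(z^\circ)|^2 .
\]

Let $|w-z|\le a/(4n)$. Then $a/4\le1-|w|\le\kappa/4$. Put $w_1=(1-\kappa/4)w/|w|$. Since $|w_1-z^\circ|\le C\kappa$, we have $|\chi(z^\circ)|\le e^{Ck}|\chi(w_1)|$. Along the ray $x\mapsto xe^{\ii\theta}$ from $w_1$ to $w$, \eqref{ward} gives
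\[
-\frac{d}{dx}\log|\chi(xe^{\ii\theta})|^2\le\frac1x\sum_l\frac{1-x^2}{|xe^{\ii\theta}-u_l|^2}\le\frac43\cdot\frac87\cdot\frac{\kappa/4}{1-x}(1+o(1))n\le\frac{k}{2(1-x)} .
\]
The middle step is Harnack's inequality, together with the fact that the sum equals $(1+o(1))n$ at $w_1$. It follows that $|\chi(w_1)|^2\le(\kappa/a)^{k/2}|\chi(w)|^2$.

Moreover $\|(\bU-w)v\|^{2n}=(a+|w-z|^2)^n\le e\,a^n$. Averaging over the disc $|w-z|\le a/(4n)$, we obtain
\[
a^{1-p}\Psi(B)\le e^{Ck}\kappa^k\delta^{k/2-1}\int_{|w|<1}\frac{|\chi(w)|^2}{\|(\bU-w)v\|^{2n}}\,d^2w .
\]
For every invertible $F$, a Gaussian integral in polar coordinates gives $\E\|Fv\|^{-2n}=|\det F|^{-2}$. So the last integral has expectation $\pi$. Thus \eqref{first} is at most $e^{Ck}\delta^{k/2-1}$, which tends to zero if $\delta$ is small.
\done

\noindent{\it Proof of Theorem~\ref{poisson}.}
Let $M_n(t_n)$ be bounded, and put $\Omega=\Omega_n(t_n)$ and $d_n=\min_\theta\ell(\theta)-t_n$. We first show that
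\begin{equation}\label{away}
\sqrt k\,d_n\to\infty .
\end{equation}
Otherwise $\sqrt k\,d_n\le L$ along a subsequence, for some $L>0$. By Lemma~\ref{geometry}(b), $\ell(\theta)-t_n\le2L/\sqrt k$ on an arc whose length divided by $\kappa/\sqrt k$ tends to infinity. The points over this arc with $2L<\sqrt k\,d<3L$ belong to $\Omega$, and their area divided by $\kappa^2/k$ tends to infinity. By \eqref{size}, $\varrho\ge c_Lk/\kappa^2$ at these points. So $M_n(t_n)\to\infty$, a contradiction.

By \eqref{away}, Lemma~\ref{correlations} applies on $\Omega^m$. Fix $L$ and $z$. By \eqref{size}, the set of $z'\in\Omega$ with $x\le d'\le2x$ and $|z-z'|<L\kappa d'$ has $\varrho$-mass at most $CL^2\sqrt k\,x\,e^{-ckx^2}$. The sum of these bounds over $x=2^jd_n$, $j\ge0$, tends to zero. So the pairs in $\Omega^2$ with $|z-z'|<L\kappa\max(d,d')$ have vanishing $\varrho\otimes\varrho$-mass. Letting $n\to\infty$ and then $L\to\infty$ in Lemma~\ref{correlations}, we obtain
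\begin{equation}\label{L1}
\int_{\Omega^m}\big|\rho_m-\varrho^{\otimes m}\big|\to0\qquad\text{for every }m .
\end{equation}

The density for having exactly $m$ eigenvalues in $\Omega$, at given positions, is
\[
j_m=\sum_{l\ge0}\frac{(-1)^l}{l!}\int_{\Omega^l}\rho_{m+l}\qquad(m\ge0,\ \rho_0=1).
\]
By the Bonferroni inequalities, the partial sums bound $j_m$ alternately from above and below. Since $M_n(t_n)$ is bounded, \eqref{L1} implies $\int|j_m-e^{-M_n(t_n)}\varrho^{\otimes m}|\to0$ for every $m$. The number of Poisson points is tight, so the total variation distance on $\Omega$ tends to zero. Lemma~\ref{outer} disposes of the region $\lambda(z)<\delta$.

For \eqref{uniform} it suffices to consider sequences $t_n$ along which $M_n(t_n)$ is bounded or tends to infinity. The first case has just been treated. For the second, note that $M_n$ is continuous on $(-\infty,\min\ell)$, and that $M_n(\min\ell-k^{-1/2})\to\infty$ by the proof of \eqref{away}. So for each $L>0$ and all large $n$ there is $t_n'\le t_n$ with $M_n(t_n')=L$. Then $\limsup\PP(\Gamma_n\ge t_n)\le e^{-L}$, and $L$ is arbitrary.
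\done

\noindent{\it Proof of Theorem~\ref{gumbel}.}
Put $e_n=1-\lambda_n$ and $\beta_n=1/|J_0'(\lambda_n)|$, so that $B_n=\kappa\beta_n/(2A_n)$. Equation \eqref{lambdan} reads
\[
J_0(\lambda_n)+\log(ke_n^2)=\log(n/\sqrt k)+O(1).
\]
On $(0,1)$ we have $J_0(\lambda)\ge k(\lambda-1-\log\lambda)\ge k(1-\lambda)^2/2$, and on $[1/2,1)$ we have $J_0(\lambda)\le Ck(1-\lambda)^2$. It follows that $J_0(\lambda_n)\sim\log(n/\sqrt k)$. By \eqref{ck}, $\lambda_n$ is then bounded below in terms of $c_0$, and we take $\delta$ so small that $\lambda_n\ge3\delta$. Consequently
\[
e_n\asymp\sqrt{(\log n)/k},\qquad\kappa e_n\to0,\qquad\beta_n\asymp(k\log n)^{-1/2}=o(e_n).
\]

We begin with (ii), where $\eta=o(e_n)$. By Lemma~\ref{geometry}, uniformly for $1-\lambda\ge e_n/2$,
\begin{equation}\label{equiv}
d\sim1-\lambda,\qquad\partial_\lambda J\sim J_0',\qquad J\sim J_0,\qquad0<\partial_\lambda^2J=o\big((\partial_\lambda J)^2\big).
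\end{equation}
Let $t\ge2\delta$ and $e_n/2\le1-t\le2e_n$. At $\lambda=t$ we have
\[
|s|^2\sim\frac{\kappa^2}{1-\kappa},\qquad1-q\sim\frac{1-t}{2-t},\qquad|\partial_\lambda J|\sim\frac{k(1-t)}{t(1-\kappa)} .
\]
Also $d^2z=\frac\kappa2\,d\lambda\,d\theta$. Laplace's method at the endpoint $\lambda=t$, which is justified by \eqref{equiv}, gives
\begin{equation}\label{Masym}
M_n(t)=(1+o(1))\frac{n(1-\kappa)^{3/2}}{\sqrt{2\pi}\,k^{3/2}}\,\frac{t(2-t)}{(1-t)^2}\int_0^{2\pi}e^{-J(t,\theta)}\frac{d\theta}{2\pi}.
\end{equation}
By \eqref{lambdan} and \eqref{equiv}, $\log M_n(t)=J_0(\lambda_n)-J_0(t)+o(\log n)$. For small fixed $\epsilon>0$ this tends to $\pm\infty$ at $t=\lambda_n\pm\epsilon e_n$. So $t_n$ exists and equals $\lambda_n+o(e_n)$.

For fixed $x$, \eqref{equiv} now gives $J(t_n-x\beta_n,\theta)=J(t_n,\theta)+x+o(1)$ uniformly in $\theta$. Hence $M_n(t_n-x\beta_n)\to e^{-x}$. By \eqref{uniform}, $(t_n-\Gamma_n)/\beta_n$ converges weakly to $\Lambda$. This proves (ii), because
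\[
R_n-\sqrt{1-\kappa t_n}=\frac{\kappa(t_n-\Gamma_n)}{R_n+\sqrt{1-\kappa t_n}}
\]
and the denominator divided by $2A_n$ tends to one in probability.

For (iii), the points $z=A_ne^{\ii\theta}$ and $z^\circ$ are at distance $O(\kappa e_n)$. Hence
\[
h_n=\log(\lambda_n(2-\lambda_n))+O(\eta\sqrt{k\log n}),
\]
which proves the last assertion of (iii). Put $t=\lambda_n-(h_n+x)\beta_n$. Then $t-\lambda_n=O(\beta_n+\eta)=o(k^{-1/2})$. By Lemma~\ref{geometry}(c) and (d),
\[
J(t,\theta)=J_0(\lambda_n)+h_n+x-\log|\chi(z^\circ)/\chi(z)|^2+o(1).
\]
Inserting this in \eqref{Masym} and using \eqref{lambdan} gives $M_n(t)\to e^{-x}$. We conclude as in (ii).

For (i), by passing to subsequences we may assume that $k/\log n$ is bounded or tends to infinity. In the first case (ii) applies and gives (i). In the second case $\lambda_n\to1$. For fixed $\epsilon>0$, Lemma~\ref{geometry} gives $M_n(1+\epsilon)=\infty$ and $M_n(1-\epsilon)\le n^Ce^{-c\epsilon^2k}\to0$. So (i) follows from \eqref{uniform}.
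\done

\noindent{\it Proof of Theorem~\ref{iid}.}
Put $\varepsilon_n=\sqrt{(\log n)/k}$. By \eqref{calpha}, $\varepsilon_n\to0$ and $\kappa\to0$. For $|w|\le1-b\kappa$, the variables $(w-u_l)^{-1}$ are centered, and both their moduli and their variances are at most $1/(b\kappa)$. Bernstein's inequality on a net of polynomial size gives $\eta_n(b)\le C_b\varepsilon_n$ with probability $1-O(n^{-2})$. So \eqref{cU} holds almost surely, and we may apply Theorem~\ref{poisson} conditionally on the spectrum, with $\eta=O(\varepsilon_n)$.

On the curve $d=0$ we have $\kappa\ell=(1-\kappa)|s|^2/\kappa$ and $s=\kappa\omega/(1+g(\omega))$. Hence
\[
\ell(\theta)=\frac{(1-\kappa)|\omega|^2}{|1+g(\omega)|^2},\qquad\omega=\frac{e^{\ii\theta}}{\sqrt{1-\kappa}}+O(\kappa\eta).
\]
Let $P_\theta(u)=\kappa/|u-\sqrt{1-\kappa}\,e^{\ii\theta}|^2$ be the Poisson kernel. Expanding, and using \eqref{reflect} and \eqref{ward}, we get
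\begin{equation}\label{edgeiid}
\ell(\theta)=1-\varepsilon_n(\Xi(\theta)+o(1)),\qquad\Xi(\theta)=\frac1{n\varepsilon_n}\sum_l(P_\theta(u_l)-1),
\end{equation}
uniformly in $\theta$. The bound on $\eta$ also gives $|\Xi|\le C$ and $|\partial_\theta\Xi|\le C/\kappa$.

We use Kolmogorov's exponential bounds \cite[Theorem 5.2.2]{Stout} in the following form. If $S$ is a sum of independent centered variables bounded by $K$, with $\mathrm{Var}\,S=1$, then $\log\PP(S\ge y)\sim-y^2/2$ as $y\to\infty$ and $yK\to0$. The variable $P_\theta(u_l)$ has mean one and variance $2(1-\kappa)/\kappa$, and it is at most $4/\kappa$. So for fixed $x>0$,
\begin{equation}\label{tail}
\PP(\Xi(\theta)\ge x)=n^{-x^2/4+o(1)} .
\end{equation}
Let $\mathsf m(x)$ be the Lebesgue measure of $\{\theta:\Xi(\theta)\ge x\}$, and put $x_*=2\sqrt{1-\alpha}$. We claim that, in probability,
\begin{equation}\label{levels}
\max_\theta\Xi\le x_*+o(1),\qquad\mathsf m(x)=n^{-x^2/4+o(1)}\quad\text{for }0<x<x_* .
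\end{equation}
Markov's inequality and \eqref{tail} give the upper bound on $\mathsf m(x)$ for every $x>0$. If $\max\Xi\ge x+\epsilon$, then $\mathsf m(x)\ge c\epsilon\kappa=n^{\alpha-1+o(1)}$. This proves the bound on the maximum.

For the lower bound, take $\epsilon>0$ with $x^2/4<1-\alpha-\epsilon$. Divide the circle into $L=\lfloor n^{1-\alpha-\epsilon}\rfloor$ equal arcs with centers $e^{\ii\theta_i}$. Define $\Xi_i$ like $\Xi(\theta_i)$, but with $P_{\theta_i}$ set to zero outside the $i$th arc and then centered. The discarded part of $P_{\theta_i}$ has second moment $O(\kappa^2L^3)=o(1/\kappa)$. So $\max_i|\Xi_i-\Xi(\theta_i)|\to0$ in probability by Bernstein's inequality, and \eqref{tail} holds for $\Xi_i$ as well.

Given the numbers of points in the arcs, the events $\{\Xi_i\ge x\}$ are independent, and the probability of each is nondecreasing in the number of points in its own arc. Nondecreasing functions of distinct multinomial counts are negatively correlated (Joag-Dev and Proschan~\cite{JP}). Hence the number of these events that occur has variance at most its mean, and the mean $Ln^{-x^2/4+o(1)}$ tends to infinity. Each event that occurs yields its own arc of length $c\epsilon\kappa$ on which $\Xi\ge x-\epsilon$. So $\mathsf m(x-\epsilon)\ge n^{-x^2/4-\epsilon+o(1)}$ in probability. Since $x$ and $\epsilon$ are arbitrary, \eqref{levels} follows.

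Now fix $\gamma>x_*$ and put $t=1-\gamma\varepsilon_n$. By \eqref{edgeiid}, $d=(\gamma-\Xi(\theta)+o(1))\varepsilon_n$ at $\lambda=t$. Since $J_0''\sim k$ as $\lambda\to1$, Lemma~\ref{geometry}(c) gives $J\sim kd^2/2$ there. Integrating \eqref{size} in $\lambda$, we obtain
\[
M_n(t)=n^{1-\alpha/2+o(1)}\int_0^{2\pi}n^{-(\gamma-\Xi(\theta))^2/2}\,d\theta .
\]
Split the range of $\Xi$ into short intervals and use \eqref{levels}. This gives, in probability,
\[
\frac{\log M_n(1-\gamma\varepsilon_n)}{\log n}\to1-\frac\alpha2-\min_{0\le x\le x_*}\Big(\frac{x^2}4+\frac{(\gamma-x)^2}2\Big).
\]
The minimum is attained at $x=\min(2\gamma/3,x_*)$. So the limit equals $1-\alpha/2-\gamma^2/6$ if $\gamma\le3x_*/2$, and $\alpha/2-(\gamma-x_*)^2/2$ otherwise. It is strictly decreasing in $\gamma>x_*$ and vanishes at $\gamma(\alpha)>x_*$. The zero lies in the first range exactly when $\alpha\le1/2$.

Thus $M_n(1-\gamma\varepsilon_n)$ tends in probability to zero for $\gamma>\gamma(\alpha)$, and to infinity for $x_*<\gamma<\gamma(\alpha)$. The theorem follows from \eqref{uniform}.
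\done

\end{document}
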